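\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amssymb}
\usepackage{mathtools}
\newcommand{\ve}[1]{{\bf #1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\sloppy
\title{Asymmetric Compute-and-Forward and the Forests of a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the generalized degrees of freedom region of the asymmetric compute-and-forward scheme of Zhu and Gastpar on real single-antenna networks with arbitrary connectivity, link strengths and power allocation. The result holds outside a set of channel gains whose measure decays as a power of the SNR. A tuple is reached by the scheme exactly when no set of decoded links carries more than the weight of its heaviest forest. For almost every fixed channel, when each relay combines all the users it hears, the symmetric degrees of freedom equal the reciprocal of the fractional arboricity of the network.
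\end{abstract}

\section{Introduction}
In compute-and-forward \cite{NG} each relay decodes an integer combination of lattice codewords, and the mismatch between the real channel gains and the integer coefficients acts as noise. Zhu and Gastpar \cite{ZG} use Channel State Information at the Transmitters (CSIT) to attack this mismatch by letting user $k$ scale its lattice by a number $\beta_k$. They give a rate tuple for every choice of scalings and coefficients. The scheme was later extended in \cite{NCNC} and analyzed for one receiver in \cite{ZG17}. With several relays, however, one number $\beta_k$ has to serve every relay that hears user $k$. We ask how much of the mismatch can then be removed, and how the answer depends on the shape of the network.

The closest results concern the regular scheme, in which all $\beta_k=1$. On almost every fully connected $K\times K$ channel, Niesen and Whiting \cite{NW} bound its sum degrees of freedom (DoF) by $2/(1+1/K)$. Ordentlich, Erez and Nazer \cite{OEN} show that a relay which hears $K$ users decodes its best equation with $1/K$ DoF, for almost all gains. It is also shown in \cite{NW} that a different scheme, which aligns a growing number of layers per user, reaches the full $K$ DoF with CSIT. We know of no earlier description of the DoF region of the single-layer scheme of \cite{ZG} with several relays.

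Here we find its generalized DoF region on every network. Weight each link that enters a decoded equation by the exponent of its signal-to-interference-plus-noise ratio, and load it with the DoF of its user. Outside a small outage set of gains, a tuple is reached if and only if no set of links has a load larger than the weight of its heaviest forest (Theorem \ref{thm:region}). No time sharing is needed. For fixed channels, scaling thus replaces the largest relay degree by the fractional arboricity. On a planar network, for instance, every user gets more than $1/2$ DoF however large the degrees are.

The converse, which applies to this scheme only, is a counting argument in the spirit of \cite{NW}. The main work is to show that integer coefficients as good as the count permits really exist (Theorem \ref{thm:approx}). For a single cycle of four links of equal weight, this is a result of Blomer, Bourgain, Radziwi{\l}{\l} and Rudnick \cite[Prop.~8.1]{BBRR}, who approximate almost every real number by $n_1n_2/(n_3n_4)$. We borrow their second moment method, in which the integers are factored and a pointwise bound on a short factor is combined with a mean value theorem for the rest. To reach all weighted graphs we add a moment inequality on the cycle space. It interpolates between spanning forests, much as the rank-one Brascamp--Lieb inequality interpolates between bases \cite{Barthe}.

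Throughout, $[1:K]=\{1,\ldots,K\}$, $\log$ has base $2$, $[x]^+=\max\{x,0\}$ and $\log^+x=[\log x]^+$. We write $X\ll Y$ or $X=O(Y)$ if $|X|\le CY$, where $C$ may depend on the fixed parameters but not on the power. Distances between tuples are in the maximum norm.

\section{Problem statement}
There are $K$ users, $M$ relays and a set of links $\mathcal L\subseteq[1:M]\times[1:K]$, which we view as a bipartite graph. Relay $m$ receives
\[
\ve y_m=\sum_{k=1}^Kh_{mk}\ve x_k+\ve z_m ,
\]
where the noise is real, white and Gaussian with unit variance. We have $h_{mk}=g_{mk}P^{(\gamma_{mk}-1)/2}$ on $\mathcal L$ and $h_{mk}=0$ elsewhere. The \textit{strengths} $\gamma_{mk}\ge0$ are fixed, with maximum $\gamma^*$, and $g_{mk}\ne0$. If all strengths equal $1$, the channel does not depend on $P$ and we call it \textit{fixed}.

User $k$ transmits with power $P^{1-p_k}$, where $p_k\in[0,\gamma^*]$. At $p_k=\gamma^*$ it is already at or below the noise level at every relay. With $T:=\sqrt P$, the received amplitudes are
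\[
c_{mk}=g_{mk}T^{\gamma_{mk}-p_k}\ \text{ on }\mathcal L,\qquad c_{mk}=0\ \text{ elsewhere}.
\]

The scheme is specified by scalings $\beta_k>0$, receiver gains $\alpha_m\in\mathbb R$ and an integer matrix $\ve A=(a_{mk})$, whose row $m$ is the combination decoded by relay $m$. After absorbing the transmit amplitude into $\beta_k$, the equivalent noise and the rates are
\begin{align}
N_m&=\alpha_m^2+\sum_{k=1}^K(\alpha_mc_{mk}-\beta_ka_{mk})^2,\label{eq:noise}\\
R_k&=\min_{m:\,a_{mk}\ne0}\ \frac12\log^+\frac{\beta_k^2}{N_m}.\label{eq:rate}
\end{align}
In \cite[Thm.~2]{ZG} the minimum runs over all relays, while (\ref{eq:rate}) restricts it as in \cite{NG}. Our result holds for both versions.

The \textit{pattern} of $\ve A$ is $E=\{(m,k):a_{mk}\ne0\}$. We require every user to appear in $E$. We also take $E\subseteq\mathcal L$, since a nonzero coefficient on a missing link gives $N_m\ge\beta_k^2$ and $R_k=0$. The links in $\mathcal L\setminus E$ are treated as noise. The messages can be solved from the decoded combinations if $\ve A$ has rank $K$, which requires $E$ to contain a matching that covers all users.

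Our object is the normalized region $\mathcal R_P(E,\ve p)$. It consists of all $\ve d\in\mathbb R_+^K$ for which some choice of $\alpha_m$, $\beta_k$ and $\ve A$ with pattern $E$ gives $R_k\ge d_k\log T$ for every $k$.

\section{Construction of the integer coefficients}\label{sec:construction}
In this section $E$ is the edge set of any bipartite graph, with edges $e=(m,k)$ and weights $w_e>0$. For $F\subseteq E$ put
\begin{equation}
f(F):=\max\Big\{\sum_{e\in J}w_e:\ J\subseteq F\text{ is a forest}\Big\}.\label{eq:f}
\end{equation}
The rank of an edge set is the size of its spanning forests. By the greedy algorithm,
\begin{equation}
f(F)=\int_0^\infty\operatorname{rank}\{e\in F:w_e\ge y\}\,dy,\label{eq:levels}
\end{equation}
so $f$ is nondecreasing and submodular. Let
\[
U:=\{(u_m+v_k)_{(m,k)\in E}:\ u_m,v_k\in\mathbb R\}\subseteq\mathbb R^E .
\]
On a logarithmic scale, $U$ is what the scalings can change. Its orthogonal complement $W$ consists of the vectors that sum to zero at every vertex. These are the circulations on the graph when all edges are directed from users to relays.

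Our integers will be products of many short random factors. Fix $\ell\ge1$. For large $Q$, let $n$ be a random odd integer with $|\ln(n/Q)|\le\ell$, drawn with probability proportional to $1/n$. Put
\[
\varphi_Q(t):=\mathbb E\,(n/Q)^{it},\qquad \psi(t):=\frac{\sin\ell t}{\ell t}.
\]

\begin{lemma}\label{lem:phi}
The function $\varphi_Q$ has the following properties.
\begin{enumerate}
\item[(a)] $\varphi_Q(t)-\psi(t)\ll(1+|t|)/Q$.
\item[(b)] For any $0<\theta<C$ there is $\eta>0$ such that $\varphi_Q(t)\ll Q^{-\eta}$ for $Q^\theta\le|t|\le Q^C$.
\item[(c)] For any integer $j\ge1$, any $\delta>0$ and any interval $I$ of length $O(Q^j)$, we have $\int_I|\varphi_Q|^{2j}\ll Q^\delta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Comparison with an integral shows that the sum of $(n/Q)^{it}/n$ over our range is $\ell\psi(t)+O((1+|t|)/Q)$. Dividing by the value at $t=0$ gives (a), and (a) gives (b) for $|t|\le Q^{1/2}$.

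For larger $|t|$ we use van der Corput's derivative tests \cite[Thms.~5.9, 5.13]{Titchmarsh}. They imply that for every $C$ there is $\eta>0$ such that
\[
\sum_{X<n\le X'}n^{it}\ll X^{1-\eta}
\]
whenever $X<X'\le2X$ and $X^{1/3}\le|t|\le X^C$. The sum over even $n$ has the same form, so the bound also holds for odd $n$. Splitting our range into $O(1)$ dyadic pieces and summing by parts proves (b).

For (c), write $|\varphi_Q(t)|^j=|\sum_nq_nn^{it}|$, where $q_n$ is the probability that a product of $j$ independent factors equals $n$. It is supported on $n\ll Q^j$, and the divisor bound gives $\sum_nq_n^2\le\max_nq_n\ll Q^{\delta-j}$. Now apply the mean value theorem \cite[Thm.~9.1]{IK},
\[
\int_I\Big|\sum_{n\le X}q_nn^{it}\Big|^2dt\ll(|I|+X)\sum_n|q_n|^2 ,
\]
which holds on any interval because a shift of $t$ only changes the phases of the coefficients.
\end{IEEEproof}

Next, fix an ordering of $E$. Let $\omega_e$ be the largest $y\le w_e$ such that the ends of $e$ are joined by a path of earlier edges, all of weight at least $y$. Put $\omega_e=0$ if the earlier edges do not join them. At level $y$ in (\ref{eq:levels}), adding $e$ to the earlier edges raises the rank exactly when $\omega_e<y\le w_e$. Hence
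\begin{equation}
f(\text{edges up to }e)-f(\text{edges before }e)=w_e-\omega_e.\label{eq:greedy}
\end{equation}
The same numbers $\omega_e$ control integrals over $W$.

\begin{lemma}\label{lem:box}
Let $s,T\ge1$ and
\begin{equation}
\mathcal B:=\{\ve t\in W:\ |t_e|\le sT^{w_e}\text{ for all }e\}.\label{eq:box}
\end{equation}
For any ordering of $E$ and any measurable $\phi_e:\mathbb R\to[0,1]$,
\[
\int_{\mathcal B}\prod_e\phi_e(t_e)\,d\ve t\ll\prod_{e:\,\omega_e>0}\ \sup_{I_e}\int_{I_e}\phi_e ,
\]
where $I_e$ ranges over the intervals of length $2|E|sT^{\omega_e}$. The constant depends only on the graph.
\end{lemma}

\begin{IEEEproof}
The edges with $\omega_e=0$ form a spanning forest $J$, and we bound their factors by $1$. The variables $t_e$, $e\notin J$, are linear coordinates on $W$. The basis vector of such an $e$ is supported on the cycle that $e$ closes in $J$, which consists of $e$ and earlier edges.

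Fix $e\notin J$, and let $\ve t,\ve t'\in\mathcal B$ agree in all of these coordinates that come after $e$. Then $\ve t-\ve t'$ is a circulation supported on the edges up to $e$. We claim that
\begin{equation}
|t_e-t_e'|\le2|E|sT^{\omega_e}.\label{eq:window}
\end{equation}
This is clear if $\omega_e=w_e$. Otherwise let $Z$ be the set of vertices reached from one end of $e$ along earlier edges of weight greater than $\omega_e$. It does not contain the other end of $e$, and every earlier edge with exactly one end in $Z$ has weight at most $\omega_e$. The net flow of $\ve t-\ve t'$ out of $Z$ is zero, which gives (\ref{eq:window}).

We now integrate over the coordinates one at a time, with the earliest innermost. By (\ref{eq:window}), each is confined to an interval of the stated length once the later ones are fixed.
\end{IEEEproof}

\begin{theorem}\label{thm:approx}
Let $\epsilon>0$ and $d_e\ge0$ satisfy
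\begin{equation}
\sum_{e\in F}(d_e+\epsilon)\le f(F)\quad\text{for all }F\subseteq E,\label{eq:slack}
\end{equation}
and let $\mathcal X\subset\mathbb R^E$ be a cube centered at the origin. There is $\eta>0$ such that for every large $T$, and all $\ve x\in\mathcal X$ outside a set of measure $O(T^{-\eta})$, there are odd positive integers $n_e$ and real numbers $u_m,v_k=O(1)$ with
\begin{equation}
\big|\ln n_e-(w_e-d_e)\ln T-x_e-u_m-v_k\big|\le T^{-w_e}\label{eq:approx}
\end{equation}
for all $e=(m,k)\in E$.
\end{theorem}

\begin{IEEEproof}
Put $b_e:=w_e-d_e$. Taking $F=\{e\}$ in (\ref{eq:slack}) shows that $b_e\ge\epsilon$. If $E$ is a forest then $U=\mathbb R^E$, and any odd $n_e$ within a factor $2$ of $T^{b_e}$ will do. So assume $W\ne\{0\}$.

Fix an integer $r>|E|$ with $r\ge3\max_eb_e/\epsilon$, and choose $\ell\ge1$ with $\mathcal X\subseteq[1-\ell,\ell-1]^E$. Put
\[
Q_e:=T^{b_e/r},\qquad\varphi_e:=\varphi_{Q_e},\qquad s:=T^{\epsilon/r}\le Q_e,
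\]
and let $\mathcal B$ be as in (\ref{eq:box}).

\textit{Step 1: a moment bound.} By a theorem of Edmonds \cite{Edmonds}, a nonnegative vector whose sum over each $F$ is at most $f(F)$ is dominated by a convex combination of the vectors (\ref{eq:greedy}). Hence there is a probability distribution $(\lambda_\pi)$ on the orderings $\pi$ of $E$ with
\[
\sum_\pi\lambda_\pi\omega_e^\pi\le b_e-\epsilon\quad\text{for all }e.
\]
The integers $j_e^\pi:=\lceil r\omega_e^\pi/b_e\rceil+1$ satisfy
\[
Q_e^{\,j_e^\pi}\ge sT^{\omega_e^\pi},\qquad\sum_\pi\lambda_\pi j_e^\pi\le r-\frac{r\epsilon}{b_e}+2\le r-1 .
\]
We use $|\varphi_e|\le1$ and H\"older's inequality, and then Lemmas \ref{lem:box} and \ref{lem:phi}(c) for each $\pi$. For every $\delta>0$ this gives
\begin{align}
&\int_{\mathcal B}\prod_e|\varphi_e(t_e)|^{2(r-1)}d\ve t\nonumber\\
&\qquad\le\prod_\pi\Big(\int_{\mathcal B}\prod_e|\varphi_e(t_e)|^{2j_e^\pi}d\ve t\Big)^{\lambda_\pi}\ll T^\delta.\label{eq:moment}
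\end{align}

\textit{Step 2: random integers.} Let $n_e$ be a product of $r$ random factors of size $Q_e$, drawn as above. Let $\xi_e$ have a fixed smooth density supported in $[-1,1]$, with characteristic function $\chi$. All these variables are independent. Put
\[
X_e:=\ln n_e-b_e\ln T+T^{-w_e}\xi_e ,
\]
and let $\ve Y$ be the orthogonal projection of $(X_e)$ onto $W$. Its characteristic function is
\[
\Phi_T(\ve t)=\prod_e\varphi_e(t_e)^r\,\chi(T^{-w_e}t_e),\qquad\ve t\in W.
\]
Suppose that the projection of $\ve x\in\mathcal X$ lies in the support of $\ve Y$. Then $(X_e)-\ve x\in U$ for some admissible integers $n_e$ and some $|\xi_e|\le1$. This vector is bounded, so it equals $(u_m+v_k)$ with bounded $u_m,v_k$, and (\ref{eq:approx}) holds.

For comparison, replace each $X_e$ by a sum of $r$ independent uniform variables on $[-\ell,\ell]$. The projection then has characteristic function $\Phi(\ve t)=\prod_e\psi(t_e)^r$. Since $r\ge2$, the joint density of these sums is bounded below on $[-\ell,\ell]^E$. So the projected density is at least some $c>0$ on the projection of $\mathcal X$.

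The density of $\ve Y$ vanishes outside its support. By Plancherel's theorem, the part of the projection of $\mathcal X$ that lies outside this support has measure $O(\|\Phi_T-\Phi\|_2^2)$. The fibers in $\mathcal X$ are bounded, so it remains to prove
\begin{equation}
\int_W|\Phi_T-\Phi|^2\ll T^{-\eta}.\label{eq:L2}
\end{equation}

\textit{Step 3: the variance.} Let $\theta:=\epsilon/(r(|E|+2))$. For $\|\ve t\|_\infty\le T^\theta$, Lemma \ref{lem:phi}(a) and $\chi(t)=1+O(|t|)$ give $\Phi_T-\Phi\ll T^{\theta-\epsilon/r}$. This range contributes $O(T^{\theta(|E|+2)-2\epsilon/r})=O(T^{-\epsilon/r})$.

For $\|\ve t\|_\infty>T^\theta$ we treat $\Phi$ and $\Phi_T$ separately. Since $\Phi(\ve t)\ll\|\ve t\|_\infty^{-r}$ and $r>|E|$, the integral of $|\Phi|^2$ over this range is $O(T^{-\theta})$.

Outside $\mathcal B$ the number $\tau:=\max_e|t_e|T^{-w_e}$ exceeds $T^{\epsilon/r}$. The rapid decay of $\chi$ gives $\Phi_T\ll\tau^{-C}$ for every $C$, while the set $\{\tau\le\tau_0\}$ has volume polynomial in $\tau_0$ and $T$. So the integral of $|\Phi_T|^2$ outside $\mathcal B$ is $O(T^{-1})$.

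Finally let $\ve t\in\mathcal B$ with $\|\ve t\|_\infty>T^\theta$. Some edge has $T^\theta<|t_e|\le sT^{w_e}$, and Lemma \ref{lem:phi}(b) gives $\varphi_e(t_e)\ll T^{-\eta_1}$ for a fixed $\eta_1>0$. We apply this to one of the $r$ factors of that edge and obtain
\[
|\Phi_T(\ve t)|^2\ll T^{-2\eta_1}\prod_e|\varphi_e(t_e)|^{2(r-1)}.
\]
By (\ref{eq:moment}) with $\delta=\eta_1$, this range contributes $O(T^{-\eta_1})$. This proves (\ref{eq:L2}).
\end{IEEEproof}

\section{The generalized degrees of freedom region}
We return to the network. For a pattern $E$ and power exponents $\ve p$, the noise level at relay $m$ is
\[
\sigma_m:=\max_{j:\,(m,j)\in\mathcal L\setminus E}[\gamma_{mj}-p_j]^+ ,
\]
with $\sigma_m=0$ if no link is treated as noise there. The weight of a link $(m,k)\in E$ is its height above this level,
\[
w_{mk}:=[\gamma_{mk}-p_k-\sigma_m]^+ .
\]
Define $f$ by (\ref{eq:f}) with these weights. Let $\mathcal P(E,\ve p)$ be the polytope of all $\ve d\in\mathbb R_+^K$ such that
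\begin{equation}
\sum_{(m,k)\in F}d_k\le f(F)\quad\text{for all }F\subseteq E.\label{eq:polytope}
\end{equation}
A user is counted once for each of its links in $F$. Since $f$ is nondecreasing, it suffices to check (\ref{eq:polytope}) for sets $F$ whose users all have $d_k>0$.

\begin{theorem}\label{thm:region}
Fix the links, their strengths, a compact set $\mathcal G\subset(\mathbb R\setminus\{0\})^{\mathcal L}$ and $\epsilon>0$. There is $\eta>0$ such that the following holds for every large $P$ and all $\ve g\in\mathcal G$ outside a set of measure at most $P^{-\eta}$. For every pattern $E$ and every $\ve p\in[0,\gamma^*]^K$, each point of $\mathcal R_P(E,\ve p)$ is within $\epsilon$ of $\mathcal P(E,\ve p)$, and each point of $\mathcal P(E,\ve p)$ is within $\epsilon$ of $\mathcal R_P(E,\ve p)$.

This remains true if the minimum in (\ref{eq:rate}) runs over all relays. If $E$ contains a matching that covers all users, it also remains true when $\ve A$ is required to have rank $K$.
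\end{theorem}

\begin{IEEEproof}
It is enough to obtain distances $O(\epsilon)$. We first reduce to finitely many $\ve p$. Let $\|\ve p-\ve p'\|_\infty\le\epsilon$. Keep $\alpha_m$ and $\ve A$, and multiply $\beta_k$ by $T^{p_k-p_k'}$. In passing from $\ve p$ to $\ve p'$, each $N_m$ then grows by a factor of at most $T^{2\epsilon}$, so each rate drops by at most $2\epsilon\log T$. The weights change by at most $2\epsilon$, so $\ve d\in\mathcal P(E,\ve p)$ implies $([d_k-2\epsilon]^+)_k\in\mathcal P(E,\ve p')$. We may therefore restrict $\ve p$ to a finite grid, and treat one pair $(E,\ve p)$ at a time.

\textit{Achievability.} It suffices to treat each point $\ve d^0$ of a finite $\epsilon$-net of $\mathcal P(E,\ve p)$. Put $d_k:=[d_k^0-\epsilon]^+$, and call user $k$ active if $d_k>0$. The links $e=(m,k)\in E$ of the active users satisfy (\ref{eq:slack}) with $d_e:=d_k$. In particular they have $w_e=\gamma_{mk}-p_k-\sigma_m>0$.

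Prescribe any $\nu_e\in\{0,1\}$ for $e\in E$. Apply Theorem \ref{thm:approx} to the links of the active users, with $x_e=\ln|g_e|-\nu_e\ln2$. The change of variables has bounded Jacobian, so we exclude a set of $\ve g$ of measure $O(T^{-\eta})$. Put $u_m=0$ at relays that have no such link, and for active users choose
\begin{gather*}
\alpha_m=\exp(u_m)T^{-\sigma_m},\qquad\beta_k=\exp(-v_k)T^{d_k},\\
a_e=\operatorname{sgn}(g_e)\,2^{\nu_e}n_e .
\end{gather*}
Then $\alpha_mc_e=\exp(u_m)g_eT^{w_e}$, and (\ref{eq:approx}) gives
\[
\beta_ka_e=\exp(u_m)g_eT^{w_e}\big(1+O(T^{-w_e})\big).
\]
Hence $\alpha_mc_e-\beta_ka_e=O(1)$.

For an inactive user take $\beta_k=1$. On each of its links $e\in E$, let $a_e$ be a nonzero integer within $2$ of $\alpha_mc_e$ that is odd if $\nu_e=0$ and even if $\nu_e=1$. By the definition of $\sigma_m$ we also have $\alpha_m=O(1)$, and $\alpha_mc_{mj}=O(1)$ on $\mathcal L\setminus E$. So $N_m=O(1)$ at every relay, and
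\[
R_k\ge d_k\log T-O(1)
\]
for both versions of (\ref{eq:rate}). Given a matching that covers all users, take $\nu_e=0$ on the matching and $\nu_e=1$ elsewhere. The corresponding $K\times K$ minor of $\ve A$ is then odd, so $\ve A$ has rank $K$.

\textit{Converse.} Fix $F\subseteq E$ and numbers $d_k>0$ for its users such that
\begin{equation}
\sum_{(m,k)\in F}d_k\ge f(F)+\epsilon.\label{eq:violate}
\end{equation}
We bound the measure of the set of $\ve g$ for which some choice of parameters gives $R_k\ge d_k\log T$ for all these users.

Let $e=(m,k)\in F$. By (\ref{eq:rate}) we have $\sqrt{N_m}\le\beta_kT^{-d_k}$. The term $\alpha_m^2$ and the terms of $\mathcal L\setminus E$ in (\ref{eq:noise}) give $\alpha_m\ll\sqrt{N_m}\,T^{-\sigma_m}$. Hence $\rho_e:=\alpha_mc_e/\beta_k$ satisfies
\[
|\rho_e-a_e|\le T^{-d_k},\qquad\rho_e\ll T^{w_e-d_k}.
\]
Put $\delta_e:=T^{-d_k}/|a_e|$. Since $a_e$ is a nonzero integer, for large $T$ we get $a_e\ll T^{w_e-d_k}$ and
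\begin{equation}
\delta_e^{-1}\ll T^{w_e},\qquad\ln|\rho_e|=\ln|a_e|+O(\delta_e).\label{eq:rho}
\end{equation}

Fix the integers $(a_e)_{e\in F}$, and let $J$ be a spanning forest of $F$ that minimizes $\prod_{e\in J}\delta_e$. Each $e\in F\setminus J$ has the largest $\delta$ on the cycle that it closes in $J$. In the alternating sum of $\ln|\rho|$ around that cycle, all $\alpha_m$ and $\beta_k$ cancel. By (\ref{eq:rho}), once the gains on $J$ are fixed, $g_e$ is confined to a set of measure $O(\delta_e)$. The set of possible $\ve g$ therefore has measure at most a constant times
\[
\prod_{e\in F\setminus J}\delta_e=\prod_{e\in J}\delta_e^{-1}\prod_{e\in F}\delta_e\ll T^{-\epsilon}\prod_{e\in F}\frac1{|a_e|},
\]
where we used (\ref{eq:rho}) and (\ref{eq:violate}). Summing over the integers gives $O(T^{-\epsilon}(\log T)^{|F|})$.

Exclude these sets for the finitely many cases of (\ref{eq:violate}) in which all $d_k$ are multiples of $\epsilon$ not exceeding $\gamma^*+2\epsilon$. Given $\ve d\in\mathcal R_P(E,\ve p)$, let $d_k'$ be the largest multiple of $\epsilon$ not exceeding $\min\{d_k,\gamma^*+2\epsilon\}$. The tuple $([d_k'-\epsilon]^+)_k$ lies in $\mathcal P(E,\ve p)$, since otherwise $\ve d'$ would give one of the excluded cases. Its entries are thus at most $\gamma^*$, so $d_k\le\gamma^*+2\epsilon$ for all $k$, and the tuple is within $2\epsilon$ of $\ve d$. Taking the minimum over all relays, or restricting the rank, can only shrink $\mathcal R_P(E,\ve p)$.
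\end{IEEEproof}

\begin{corollary}\label{cor:fixed}
For almost every $\ve g$, and for all $E$ and $\ve p$, the region $\mathcal R_P(E,\ve p)$ converges to $\mathcal P(E,\ve p)$ in Hausdorff distance along $P=4^n$. For a fixed channel it converges as $P\to\infty$ through all real values.
\end{corollary}

\begin{IEEEproof}
The first claim follows from the Borel--Cantelli lemma, applied for countably many $\epsilon$ and $\mathcal G$. For a fixed channel, moving $P$ within $[4^n,4^{n+1}]$ multiplies each column of $(c_{mk})$ by a factor in $[1,2]$. Scaling $\beta_k$ by the same factor changes the rates by $O(1)$.
\end{IEEEproof}

\begin{remark}
With power control and a free choice of pattern, the generalized DoF region is the union of the polytopes $\mathcal P(E,\ve p)$. If $E$ is a forest, (\ref{eq:polytope}) reduces to $d_k\le w_{mk}$ on each link. In particular, a perfect matching gives the region of treating interference as noise studied in \cite{GNAJ}. All other constraints come from cycles.
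\end{remark}

\begin{remark}
Outage sets for channels with unequal strengths go back to \cite{NM} and also appear in \cite{OEN}. Example 3 shows that they cannot be dropped here.
\end{remark}

\section{Examples}

\textbf{Example 1: Fixed channels and arboricity.}

Take a fixed channel at full power. A relay that ignores one of its links has $\sigma_m=1$ and supports no positive DoF, so we let $E=\mathcal L$. All weights equal $1$. Write $V(F)$ for the set of users and relays touched by $F$. By Corollary \ref{cor:fixed}, for almost every channel the DoF region is given by
\begin{equation}
\sum_{(m,k)\in F}d_k\le|V(F)|-1\quad\text{for all nonempty }F\subseteq\mathcal L.\label{eq:forest}
\end{equation}
The largest common DoF is therefore $1/\operatorname{arb}(\mathcal L)$, where
\[
\operatorname{arb}(\mathcal L):=\max_{F\ne\emptyset}\frac{|F|}{|V(F)|-1}
\]
is the fractional arboricity, familiar from the forest covering theorem of Nash-Williams \cite{NashWilliams}. By \cite{OEN}, the regular scheme gets $1/\Delta$, where $\Delta$ is the largest number of users heard by a relay.

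The two values can be arbitrarily far apart. A planar bipartite graph on $n\ge3$ vertices has at most $2n-4$ edges, so on every planar network each user gets more than $1/2$ DoF, whatever $\Delta$ is. Every user gets a full DoF if and only if the network is a forest.

For a network with $K$ users and $K$ relays that is $\Delta$-regular and $\Delta$-edge-connected, a proper subset of $n$ vertices spans at most $\Delta(n-1)/2$ links. The maximum is then attained at $F=\mathcal L$. Each user gets $(2K-1)/(\Delta K)$ DoF, almost twice the value of the regular scheme.

\textbf{Example 2: The fully connected network.}

Suppose that all $KM$ links are present in Example 1. In (\ref{eq:forest}) it suffices to take all links between a set $S$ of users and a set of relays, and the bound is strongest when all relays are used. The region is
\[
\sum_{k\in S}d_k\le1+\frac{|S|-1}{M}\quad\text{for all nonempty }S\subseteq[1:K].
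\]

For $K,M\ge2$, the symmetric point $d_k=(K+M-1)/(KM)$ has a purely arithmetic meaning. Theorem \ref{thm:approx} and the Borel--Cantelli lemma give the following for every $\epsilon>0$, almost every real $M\times K$ matrix and every large $Q$. There is a matrix of nonzero integers of size at most $Q$ whose cross-ratios $a_{mk}a_{m'k'}/(a_{mk'}a_{m'k})$ all match those of the given matrix to within
\[
Q^{-\frac{KM}{(K-1)(M-1)}+\epsilon}.
\]
For $K=M=2$ this is the exponent $4$ of \cite{BBRR}.

\textbf{Example 3: Unequal strengths and power control.}

Let $E=\mathcal L$ be a ring of $K\ge2$ users and $K$ relays with arbitrary strengths. Lowering the powers only lowers the weights, and every proper subset of the ring is a forest. The region is thus given by $d_k\le\gamma_{mk}$ on each link, together with
\[
2\sum_kd_k\le\sum_{e\in\mathcal L}\gamma_e-\min_{e\in\mathcal L}\gamma_e .
\]

Now take $K=2$, with direct strengths $1$ and cross strengths $\gamma\in[0,1]$. We maximize the common DoF $d$ over all powers and all patterns that allow rank $2$. The full pattern gives $\min\{\gamma,(2+\gamma)/4\}$. Every other pattern is a forest, and for $d>0$ we add two of its constraints $d\le w_e$.
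\begin{itemize}
\item If both cross links are omitted, then $2d\le2-2\gamma$, with equality at full power.
\item If exactly one link is omitted and it is a cross link, then $2d\le2-\gamma$ and $d\le\gamma$.
\item If a direct link is omitted, then $2d\le2\gamma-1$.
\end{itemize}
The last two cases never beat the full pattern. Hence
\[
d=\begin{cases}1-\gamma,&0\le\gamma\le1/2,\\ \gamma,&1/2\le\gamma\le2/3,\\ (2+\gamma)/4,&2/3\le\gamma\le1.\end{cases}
\]
Up to $\gamma=2/3$ this is the curve of the two-user interference channel \cite{ETW}. Beyond that point the interference channel falls along $1-\gamma/2$, while computation keeps rising to $3/4$.

Finally let $2/3<\gamma<1$ and fix any $\ve g$. At full power the cross-ratio of $(c_{mk})$ is a constant times $T^{2-2\gamma}$. It equals $\pm q^2$, with $q$ an integer, for arbitrarily large $P$. At these powers the channel is an exact row and column scaling of an integer matrix with diagonal entries $\pm q$ and off-diagonal entries $\pm1$. The scalings can be taken with $\alpha_m$ of order $1$ and $\beta_k$ of order $T^\gamma$, which gives $R_k=\gamma\log T-O(1)$. Since $\gamma>(2+\gamma)/4$, the outage set in Theorem \ref{thm:region} is necessary.

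\end{document}
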